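\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{deflem}[theo]{Definition \& Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{exem}[theo]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\operatorname{var}}

\title{Sharp convergence thresholds for perturbed affine arithmetic on switched recursive filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goubault and Putot showed that perturbed affine arithmetic finds finite invariants for all stable linear recursive filters. We determine how far this extends, in real arithmetic, to filters that switch arbitrarily between finitely many sets of coefficients, when the branches are joined at each iteration. Let $\rho$ be the joint spectral radius. Their join $\nabla$ succeeds whenever $\rho<1/3$, and fails on some filter for each $\rho\in(1/3,1)$. A new join succeeds whenever $\rho<1/\sqrt2$, for \emph{any order} and \emph{any number of branches}. Nothing better is possible with their componentwise ordering: on a second-order filter with two branches and $\rho=1/\sqrt2$, \emph{every} choice of joins, widenings and unrollings diverges.
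\end{abstract}

\noindent\textbf{Keywords} Abstract interpretation, affine arithmetic, joint spectral radius

\section{Introduction}

Affine forms \cite{CS93} evaluate affine assignments exactly. They lose precision where control paths meet and where non-linear operations occur, and in a loop one must know whether these losses die out or feed on themselves. Goubault and Putot \cite{GP08} record the loss at a join in a perturbation term. They show that, after enough unrolling, fixpoint iteration in the resulting domain bounds every stable linear recursive filter. They also ask about more general schemes, about Taylor models, and about the use of the Euclidean norm.

Their filters have straight-line bodies, so unrolling makes joins as rare as one wishes. This is no longer so when a filter picks its coefficients from a table, as in gain scheduling: each copy of the body then has a join of its own. We know of no convergence guarantee for this case, either in \cite{GP08} or for the zonotopic domains that followed \cite{GGP09,GP09,GLP12}. In this article, we show that stability is not enough, and we find how much contraction is.

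\paragraph{Contributions}
We consider filters whose coefficients switch arbitrarily among $m$ modes, and analyses in real arithmetic that join the $m$ branches at each iteration. Contraction is measured by the joint spectral radius $\rho$.

For the join $\nabla$ of \cite{GP08}, the threshold is $1/3$. The analysis converges on all filters with $\rho<1/3$, and for each $\rho\in(1/3,1)$ it diverges on some filter with two modes (Theorems \ref{conv} and \ref{nabla}).

For the domain itself, with its componentwise ordering, the threshold is $1/\sqrt2$. We give one join operator that works for all filters with $\rho<1/\sqrt2$, and one filter with $\rho=1/\sqrt2$ for which no sequence of upper bounds works (Theorems \ref{conv} and \ref{all}). Arbitrary orders and arbitrarily many modes are thus no worse than order two and two modes. For filters started from zero with a single additive input in $[-1,1]$, we also identify the best bound that the domain can give (Theorem \ref{lp}). Its worst-case ratio to the true bound is of order $1/(1-\sqrt2\rho)$.

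There are two consequences. A stable loop with one multiplication and no test defeats all sound affine multiplications, and also Taylor forms of all orders when these are measured by the $\ell_1$ norm of their coefficients. And for companion matrices, the best ellipsoidal norm overestimates $\rho$ by at most the sharp factor $\sqrt2$. The general bound for $m$ matrices of size $n$ is $\min(\sqrt m,\sqrt n)$ \cite{AS98,BN05,BNT05}.

\paragraph{Contents}
Section \ref{problem} defines the programs and the analyses. Section \ref{joins} introduces the new join and estimates the perturbations that joins create. Section \ref{thresholds} proves both thresholds, and Section \ref{conseq} draws the two consequences. Related work and the limits of our results are discussed in Section \ref{conclusion}.

\section{Problematic}
\label{problem}

\subsection{Switched recursive filters}

A \emph{switched filter} of order $n$ with $m$ modes computes, for $k\ge1$,
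\begin{equation}
\label{filter}
x_k=\sum_{j=1}^n a_{\sigma_k,j}\,x_{k-j}+\sum_{j=0}^n b_{\sigma_k,j}\,e_{k-j}.
\end{equation}
The mode $\sigma_k\in\{1,\dots,m\}$ is arbitrary. The inputs $e_k$ are arbitrary in a given subinterval of $[-E,E]$, and the initial values are bounded. The program is a loop whose body reads $e_k$, computes $x_k$ in an $m$-way switch, and moves the delay lines.

We call the filter \emph{plain} if its initial values are zero and its input term is just $e_k\in[-1,1]$ in all modes. We then write $M$ for the supremum of $|x_k|$ over all executions.

Let $A_i$ be the companion matrix of mode $i$, acting on $(x_{k-1},\dots,x_{k-n})^T$, and let $a_i^T$ be its first row. With $u=(1,0,\dots,0)^T$ we have $A_i-A_{i'}=u(a_i-a_{i'})^T$. The \emph{rate} of the filter is the joint spectral radius \cite{RS60}
\[
\rho=\lim_{k\to\infty}\ \max_{\sigma}\norm{A_{\sigma_k}\cdots A_{\sigma_1}}^{1/k},
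\]
and the filter is \emph{stable} if $\rho<1$.

For $r>\rho$, take the supremum of $r^{-k}\norm{A_{\sigma_k}\cdots A_{\sigma_1}X}_\infty$ over all $k\ge0$ and all $\sigma$, and rescale it to get a norm $N$ on $\R^n$ with $N(u)=1$. If $A,A'$ are convex combinations of the $A_i$, with first rows $a^T,a'^T$, then
\begin{equation}
\label{N}
N(AX)\le rN(X),\qquad |(a-a')^TX|=N(AX-A'X)\le 2rN(X).
\end{equation}

\begin{exem}
\label{ex}
Here are two plain filters of order two.
\begin{verbatim}
  x1 = 0; x2 = 0;                      x1 = 0; x2 = 0;
  while (true) {                       while (true) {
    e = input(-1,1);                     e = input(-1,1);
    if (*) x = x2/4 + e;                 if (*) x = x1 - x2/2 + e;
    else   x = -x1 - x2/4 + e;           else   x = x2/2 + e;
    x2 = x1; x1 = x; }                   x2 = x1; x1 = x; }
\end{verbatim}
We will see that their rates are $1/2$ and $1/\sqrt2$, and that both keep $|x|<5$. The left one needs a better join than $\nabla$. No join is good enough for the right one.
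\end{exem}

\subsection{Perturbed affine forms}

We recall the definitions of \cite{GP08}. A \emph{form} is a finite sum
\[
\hat x=\alpha_0+\sum_{j\ge1}\alpha_j\omega_j+\beta^x\eps_U,\qquad \beta^x\ge0,
\]
where the noise symbols $\omega_j$ and the perturbation $\eps_U$ range over $[-1,1]$. Noise symbols are shared between variables, but each variable has its own perturbation. We write $\hat x[\omega]$ for the coefficient of $\omega$, and we regard $\alpha_0$ as the coefficient of a constant symbol. Put
\[
\norm{\hat x}_A=\sum_{j\ge0}|\alpha_j|,\qquad \norm{\hat x}=\norm{\hat x}_A+\beta^x .
\]
Thus $\norm{\hat x}$ is the largest absolute value in the range $\gamma(\hat x)$ of the form. The ordering, extended componentwise to environments, is
\[
\hat x\le\hat z\iff \norm{\hat x-\hat z}_A\le\beta^z-\beta^x .
\]
The \emph{shift} $!\hat x$ renames $\eps_U$ to a fresh noise symbol, that is, one that has not occurred in any form so far.

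The join $\nabla$ of several forms has as its range the interval hull of their ranges, so its constant term is the centre of this hull. Its coefficient on a noise symbol is the number of least absolute value in the interval spanned by the coefficients of the operands. These conditions determine its perturbation.

\subsection{Runs of an analyzer}

Our lower bounds leave the analyzer free to choose any upper bound at any time.

\begin{defi}
\label{run}
An analyzer stores a form without $\eps_U$ for each variable in the delay lines. It takes two kinds of steps.
\begin{itemize}
\item \emph{Iteration $k$.} It represents $e_k$ exactly, using a fresh symbol $\eps_k$. It evaluates (\ref{filter}) on the stored forms in each mode $i$, which gives forms $\hat y_{k,i}$. It chooses an upper bound $\hat c_k+\beta_k\eps_U$ of these, and stores its shift $\hat x_k$. Thus, with $\eta_k$ fresh,
\begin{equation}
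\label{step}
\hat x_k=\hat c_k+\beta_k\eta_k,\qquad \norm{\hat y_{k,i}-\hat c_k}\le\beta_k\quad(1\le i\le m).
\end{equation}
\item \emph{Weakening.} It replaces a stored form $\hat w$ by $!\hat z$, for some $\hat z\ge\hat w$.
\end{itemize}
A \emph{run} consists of iterations $1,2,\dots$, with finitely many weakenings before each. Its \emph{bound} is $\sup_k\norm{\hat x_k}$.
\end{defi}

Runs are sound: along a concrete execution, the fresh symbols can be given values in $[-1,1]$, one after the other, so that each form takes the value of its variable. Postponing a shift would gain nothing, since $!\hat z\le\hat z$.

Let $F$ be the abstract loop body, for some choice of the join that ends the switch. The $(q_0,q,\nabla)$-\emph{iteration scheme} of \cite{GP08} applies $F^{q_0}$ to the initial environment to get $\Sigma_0$, and then computes
\[
\Sigma_{t+1}=\Sigma_t\,\nabla\,F^q(!\Sigma_t).
\]
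We omit the cut-off that returns $\top$ on very large iterates. This computation is a run, because $!\Sigma_{t+1}$ is obtained by weakening each variable of $F^q(!\Sigma_t)$. The same holds with any other join or widening at the loop head. A scheme that stops at a finite fixpoint yields a run with a finite bound, by repeating its last $q$ iterations with renamed symbols.

\medskip
\noindent\textbf{Our goal is to find the rates at which a run with a finite bound is guaranteed to exist.}

\section{Join operators for the loop body}
\label{joins}

\subsection{Internal joins}

\begin{deflem}
Let $\hat y_1,\dots,\hat y_m$ be forms without $\eps_U$. An upper bound $\hat c+\beta\eps_U$ is \emph{internal} if $\beta=\max_i\norm{\hat y_i-\hat c}$ and, for each symbol $\omega$, the constant one included, $\hat c[\omega]$ is a convex combination of the $\hat y_i[\omega]$. The join $\nabla$ is internal.
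\end{deflem}

\begin{proof}
Let $\gamma(\hat y_i)$ have centre $c_i$ and half-width $h_i$, and let the hull have centre $c$ and half-width $h=\max_i(|c_i-c|+h_i)$. Each coefficient $\alpha_j$, $j\ge1$, of the join lies between $0$ and the corresponding coefficient of every operand. Hence, even for operands with a perturbation,
\[
\norm{\hat y_i-\hat c}_A+\beta^{y_i}=|c_i-c|+h_i-\sum_{j\ge1}|\alpha_j| .
\]
The maximum over $i$ is $h-\sum_{j\ge1}|\alpha_j|=\beta$. An operand that attains the upper end of the hull has $c_i\ge c$, because $h_i\le h$. Likewise, one that attains the lower end has $c_i\le c$.
\end{proof}

\subsection{The Euclidean join}

Our join is centred on a smallest enclosing ball of the operands, for a Euclidean seminorm in which the weight of a symbol doubles at each iteration. The perturbation is still measured in $\ell_1$, so the result is an upper bound in the original domain.

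\begin{deflem}
\label{euclid}
At iteration $k$, put $|\hat w|_k^2=\sum_{l<k}2^{k-l}\,\hat w[\eta_l]^2$. Choose a probability vector $\mu\in\R^m$ that maximizes
\[
\var(\mu)=\sum_i\mu_i\,|\hat y_{k,i}-\hat c_\mu|_k^2,\qquad\text{where }\hat c_\mu=\sum_i\mu_i\,\hat y_{k,i}.
\]
The \emph{Euclidean join} is the internal upper bound with $\hat c_k=\hat c_\mu$. It satisfies
\begin{equation}
\label{ball}
|\hat y_{k,i}-\hat c_k|_k^2\le\var(\mu)\qquad(1\le i\le m).
\end{equation}
\end{deflem}

\begin{proof}
Move $\mu$ a fraction $t$ of the way towards the $i$th vertex of the simplex. The variance becomes
\[
(1-t)\var(\mu)+(t-t^2)\,|\hat y_{k,i}-\hat c_\mu|_k^2 .
\]
Its derivative at $t=0$ cannot be positive, which is (\ref{ball}).
\end{proof}

Finding $\mu$ is a convex quadratic program, the classical dual of the smallest enclosing ball problem \cite{EH72}. The operator uses only its operands and the ages of the symbols $\eta_l$. For $m=2$ one can always take $\mu=(\frac12,\frac12)$, which gives one of the minimal upper bounds described in \cite{GP08}.

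\begin{exem}
On the left filter of Example \ref{ex}, this midpoint join gives $\hat x_k=-\frac12\hat x_{k-1}+\eps_k+\beta_k\eta_k$. Here $\beta_1=0$ and, for $k\ge2$,
\[
\beta_k=\norm{\tfrac12\hat x_{k-1}+\tfrac14\hat x_{k-2}}=\tfrac12(1+\beta_{k-1}).
\]
So $\beta_k\le1$ and $\norm{\hat x_k}\le4$. With $\nabla$, the norms are $1,\,2,\,3.25,\,4.75,\dots$, and they grow exponentially (see Theorem \ref{nabla}).
\end{exem}

\subsection{Growth of the perturbations}

Consider a run without weakenings. Suppose that its initial forms contain no $\eta_l$, and have norm at most $R$ for outputs and at most $E$ for inputs. Fix $r\in(\rho,1)$ and the norm $N$ of (\ref{N}).

Let $C_k(\omega)\in\R^n$ be the vector of the coefficients of $\omega$ in $\hat x_k,\dots,\hat x_{k-n+1}$. Call \emph{external} all symbols other than the $\eta_l$, including the constant one. Put
\[
S_k=\sum_{\omega\text{ external}}N(C_k(\omega)),\qquad B=\sum_{j=0}^n\max_i|b_{i,j}|,\qquad D_k=2r^kS_0+\frac{2BE}{1-r}.
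\]

\begin{prop}
\label{growth}
Let $\Lambda=3$ and suppose that all joins are internal, or let $\Lambda=\sqrt2$ and suppose that all joins are Euclidean. Then
\begin{equation}
\label{beta}
\beta_k\le\sum_{l=1}^k(\Lambda r)^{k-l}D_l .
\end{equation}
If $\Lambda r<\lambda<1$, then $\norm{\hat x_k}\le K(\lambda^kR+E)$, where $K$ depends only on the coefficients of the filter, $r$ and $\lambda$.
\end{prop}

\begin{proof}
Let $d_k(\omega)$ be the largest absolute value, over the modes, of the coefficient of $\omega$ in the input term of iteration $k$. Then $\sum_\omega d_k(\omega)\le BE$ and $d_k(\eta_l)=0$.

In both cases the joins are internal. So for $\omega\ne\eta_k$ we have $C_k(\omega)=AC_{k-1}(\omega)+du$, for some convex combination $A$ of the $A_i$ and some $|d|\le d_k(\omega)$. By (\ref{N}),
\begin{align}
N(C_k(\omega))&\le rN(C_{k-1}(\omega))+d_k(\omega),\label{one}\\
|(\hat y_{k,i}-\hat c_k)[\omega]|&\le 2\bigl(rN(C_{k-1}(\omega))+d_k(\omega)\bigr).\label{two}
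\end{align}
Since $C_l(\eta_l)=\beta_lu$, induction with (\ref{one}) gives
\begin{equation}
\label{decay}
N(C_k(\eta_l))\le r^{k-l}\beta_l\quad(l\le k),\qquad S_k\le rS_{k-1}+BE\le D_k/2 .
\end{equation}
Summing (\ref{two}) over the external symbols then gives
\begin{equation}
\label{split}
\beta_k\le D_k+\max_i\sum_{l<k}|(\hat y_{k,i}-\hat c_k)[\eta_l]| .
\end{equation}
To prove (\ref{beta}), it suffices to find numbers $g_k\ge\beta_k$ with $g_1=D_1$ and $g_{k+1}\le\Lambda rg_k+D_{k+1}$.

\smallskip
\emph{Internal joins.} Take $g_k=D_k+2\sum_{l<k}r^{k-l}\beta_l$. Then $\beta_k\le g_k$ by (\ref{two})--(\ref{split}), and
\[
g_{k+1}=D_{k+1}+r(g_k-D_k)+2r\beta_k\le D_{k+1}+3rg_k .
\]

\emph{Euclidean joins.} We compare the analysis with a concrete execution whose modes are random. Put
\[
Q_k=\sum_{l\le k}2^{k+1-l}\,C_k(\eta_l)C_k(\eta_l)^T,\qquad Q_0=0 .
\]
Let $\mu$ be the weights chosen at iteration $k$, and let $\bar A=\sum_i\mu_iA_i$, with first row $\bar a^T$. Since $C_k(\eta_l)=\bar AC_{k-1}(\eta_l)$ for $l<k$,
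\begin{equation}
\label{Q}
Q_k=2\bar AQ_{k-1}\bar A^T+2\beta_k^2uu^T,\qquad
\var(\mu)=\sum_i\mu_i\,(a_i-\bar a)^TQ_{k-1}(a_i-\bar a).
\end{equation}
As $\sum_{l<k}2^{l-k}\le1$, the Cauchy--Schwarz inequality gives $\sum_{l<k}|\hat w[\eta_l]|\le|\hat w|_k$. Together with (\ref{ball}) and (\ref{split}), this yields
\begin{equation}
\label{bvar}
\beta_k\le D_k+\sqrt{\var(\mu)} .
\end{equation}

We construct random vectors $Z_k$, each taking finitely many values, such that $Q_k\preceq\Ex\,Z_kZ_k^T$ in the semidefinite ordering. We write
\[
\psi_k=\bigl(\Ex\,N(Z_k)^2\bigr)^{1/2},\qquad g_k=r\psi_{k-1}+D_k,
\]
and start from $Z_0=0$. Given $Z=Z_{k-1}$, draw a mode $\sigma$ with law $\mu$, independently of $Z$. Put
\[
Y=(a_\sigma-\bar a)^TZ,\qquad y=(\Ex\,Y^2)^{1/2}.
\]
Then $\Ex[Y\mid Z]=0$, and $y^2\ge\var(\mu)$ by (\ref{Q}) and the induction hypothesis. For fixed $Z$, the numbers $a_i^TZ$ lie in an interval of length $2rN(Z)$, by (\ref{N}). Their variance is therefore at most $r^2N(Z)^2$, so $y\le r\psi_{k-1}$. Hence (\ref{bvar}) gives
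\[
\beta_k\le y+D_k\le g_k .
\]

Let $\xi=Y/y$ if $y>0$, and let $\xi$ be an independent uniform sign otherwise. In both cases $Y=y\xi$, $\Ex[\xi\mid Z]=0$ and $\Ex\,\xi^2=1$. Define
\[
Z_k=\sqrt2\,\bigl(A_\sigma Z+D_k\xi u\bigr)=\sqrt2\,\bigl(\bar AZ+(y+D_k)\xi u\bigr).
\]
The second expression gives
\[
\Ex\,Z_kZ_k^T=2\bar A\,(\Ex\,ZZ^T)\,\bar A^T+2(y+D_k)^2uu^T\succeq Q_k .
\]
The first gives $\psi_k\le\sqrt2\,(r\psi_{k-1}+D_k)=\sqrt2\,g_k$, by (\ref{N}) and Minkowski's inequality. So $g_{k+1}\le\sqrt2\,rg_k+D_{k+1}$, and (\ref{beta}) is proved.

\smallskip
For the last claim, equivalence of norms on $\R^n$ gives $S_0=O(R)$. Then (\ref{beta}) gives $\beta_k=O(k(\Lambda r)^kR+E)=O(\lambda^kR+E)$. Finally, by (\ref{decay}),
\[
\norm{\hat x_k}=O\Bigl(S_k+\sum_{l\le k}r^{k-l}\beta_l\Bigr)=O(\lambda^kR+E).\qedhere
\]
\end{proof}

\section{Iteration schemes and convergence thresholds}
\label{thresholds}

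\subsection{Convergence for switched filters}

\begin{theo}
\label{conv}
Consider a switched filter of any order with any number of modes. Suppose that either
\begin{itemize}
\item $\rho<1/3$ and the switch ends with internal joins, for instance $\nabla$, or
\item $\rho<1/\sqrt2$ and the switch ends with the Euclidean join.
\end{itemize}
Then, for all large enough $q$, the $(0,q,\nabla)$-iteration scheme converges to a finite environment, and its run has a finite bound.
\end{theo}

\begin{proof}
Choose $r>\rho$ and $\lambda$ with $\Lambda r<\lambda<1$. The join $\nabla$ drops every noise symbol that is missing from one of its operands, so $\Sigma_t$ contains only the noise symbols of $\Sigma_0$. The norm of a $\nabla$-join is the largest norm of its operands, so the input forms in $\Sigma_t$ have norm at most $E$. Proposition \ref{growth} therefore applies to each evaluation of $F^q(!\Sigma_t)$.

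Let $R_t$ be the largest norm of an output form in $\Sigma_t$. Take any $q\ge n$ with $K\lambda^{q-n+1}\le\frac12$. Then
\[
R_{t+1}\le\max\bigl(R_t,\ \tfrac12R_t+KE\bigr),
\]
so $R_t\le\max(R_0,2KE)$. Proposition \ref{growth} now bounds all the intermediate forms as well.

For each variable, the ranges in $\Sigma_t$ increase and are bounded, so their centres and half-widths converge. Each of the finitely many noise coefficients moves monotonically towards $0$, so it converges. The perturbation is determined by these quantities and converges too.
\end{proof}

The loss of precision is also independent of $n$ and $m$.

\begin{prop}
\label{precision}
For a plain filter with $\rho<1/\sqrt2$, a run with Euclidean joins and no weakening has bound at most $7M/(1-\sqrt2\rho)$.
\end{prop}

\begin{proof}
Here $S_0=0$ and $B=E=1$. Letting $r$ decrease to $\rho$ in (\ref{beta}), we get
\[
1+\beta_k\le\frac{1-\sqrt2\rho+2/(1-\rho)}{1-\sqrt2\rho}\le\frac7{1-\sqrt2\rho}.
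\]
Indeed, the numerator is convex in $\rho$, and its values at $0$ and $1/\sqrt2$ are $3$ and $4+2\sqrt2$.

Let $\mu^{(k)}$ be the weights of iteration $k$, and let $h(k,l)$ be the impulse response of the time-varying filter with coefficients $\sum_i\mu^{(k)}_ia_i$. Then
\[
\hat x_k=\sum_{l\le k}h(k,l)(\eps_l+\beta_l\eta_l).
\]
For fixed inputs, $\sum_lh(k,l)e_l$ is the mean of $x_k$ when the modes are drawn independently with laws $\mu^{(1)},\mu^{(2)},\dots$ Hence $\sum_l|h(k,l)|\le M$, and the claim follows.
\end{proof}

\subsection{Divergence of $\nabla$ above $1/3$}

If one branch ignores a variable, $\nabla$ can forget all dependency on it. We use this to reduce the analysis to interval arithmetic.

\begin{theo}
\label{nabla}
For each $s\in(1/3,1)$ there is a plain filter with two modes and rate $s$ with the following property. If the switch ends with $\nabla$, then $\norm{\hat x_k}$ grows exponentially, both in the run without weakenings and in every $(q_0,q,\nabla)$-iteration scheme.
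\end{theo}

\begin{proof}
Since $2s/(1-s)>1$, there are $n\ge2$ and $\lambda>1$ such that
\begin{equation}
\label{lam}
2\sum_{j=1}^{n-1}(s/\lambda)^j+(s/\lambda)^n\ge1 .
\end{equation}
Take the two modes
\[
x_k=s^nx_{k-n}+e_k,\qquad x_k=-2\sum_{j=1}^{n-1}s^jx_{k-j}-s^nx_{k-n}+e_k .
\]
The case $s=1/2$, $n=2$ is the left filter of Example \ref{ex}.

To find the rate, set the inputs to zero and put $w_k=\sum_{j=0}^{n-1}s^jx_{k-j}$. The two modes read $w_k=sw_{k-1}$ and $w_k=-sw_{k-1}$, so $|w_k|=s^k|w_0|$. The identity $x_k-s^nx_{k-n}=w_k-sw_{k-1}$ then gives
\[
s^{-k}|x_k|\le s^{-(k-n)}|x_{k-n}|+2|w_0| .
\]
Products of length $k$ thus have norm $O(ks^k)$, so $\rho\le s$. The first mode alone shows that $\rho\ge s$.

We claim that the stored forms always have zero constant terms and pairwise disjoint sets of symbols. Suppose this holds before iteration $k$. A symbol of the form stored for $x_{k-j}$, with $j<n$, has coefficient $0$ in the first branch. A symbol of the form stored for $x_{k-n}$ has opposite coefficients in the two branches. So $\nabla$ drops all these symbols, and $\hat x_k=\eps_k+\beta_k\eta_k$ preserves the claim.

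A join at the loop head keeps the ranges symmetric, and leaves each variable only symbols that it had in $\Sigma_t$. The shift then adds distinct fresh symbols. These steps also preserve the claim, and they decrease no norm.

As the sets of symbols are disjoint, nothing cancels in the second branch:
\[
\norm{\hat x_k}\ge\norm{\hat y_{k,2}}\ge1+2\sum_{j=1}^{n-1}s^j\norm{\hat x_{k-j}}+s^n\norm{\hat x_{k-n}} .
\]
So $\norm{\hat x_k}\ge\lambda^{k-n}$ for $1\le k\le n$, and then for all $k$ by (\ref{lam}) and induction.
\end{proof}

\subsection{The best bound available in the domain}

For a plain filter, let $M^\sharp$ be the infimum of the bounds of all runs. Put $p_i(z)=1-\sum_ja_{i,j}z^j$. For a real polynomial or sequence $V$, let $\norm V$ be the sum of the absolute values of its coefficients. We call a polynomial $V$ \emph{admissible} if
\begin{equation}
\label{adm}
1+\norm{p_iV-V(0)}\le V(0)\qquad(1\le i\le m).
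\end{equation}

\begin{theo}
\label{lp}
For a plain filter, $M^\sharp=\inf\{\norm V:V\text{ admissible}\}$. If no polynomial is admissible, then every run satisfies
\[
\max_{k\le L}\norm{\hat x_k}\ge L/\kappa\quad\text{for all }L\ge1,\qquad\text{where }\kappa=\max_i\sum_j j\,|a_{i,j}| .
\]
\end{theo}

\begin{proof}
Let $V=\sum_jv_jz^j$ be admissible. Take $\hat c_k=\sum_{1\le l<k}v_{k-l}\eta_l$ and $\beta_k=v_0$. In $\hat c_k-\hat y_{k,i}$, the coefficient of $\eps_k$ is $-1$, and that of $\eta_l$, $l<k$, is the coefficient of $z^{k-l}$ in $p_iV$. So (\ref{adm}) implies (\ref{step}), and we have a run with bound $\norm V$.

Conversely, take any run. We first undo its weakenings, by a linear map $\Phi$ from forms without $\eps_U$ to sequences indexed by $l\ge1$. Let $\delta_l$ be the unit sequences. We define $\Phi$ on the symbols in their order of appearance:
\begin{itemize}
\item $\Phi(\eps_k)=\Phi(\eta_k)=\delta_k$;
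\item if a weakening replaces $\hat w$ by $\hat c+\beta\zeta$, with $\zeta$ fresh, then $\Phi(\zeta)=\Phi(\hat w-\hat c)/\beta$, or $0$ if $\beta=0$;
\item $\Phi$ vanishes on all other symbols, including the constant one.
\end{itemize}
In a weakening we have $\norm{\hat w-\hat c}\le\beta$. By induction, the image of each symbol has norm at most $1$, so $\Phi$ does not increase norms. A weakening does not change the image of the stored form. Moreover, $W_k=\Phi(\hat x_k)$ is supported in $\{1,\dots,k\}$. We put $W_k=0$ for $k\le0$.

From (\ref{step}) we retain only
\begin{equation}
\label{phi}
\norm{\Phi(\hat c_k-\hat y_{k,i})}\le\beta_k .
\end{equation}
The sequence on the left is $W_k-(\beta_k+1)\delta_k-\sum_ja_{i,j}W_{k-j}$. Its $k$th entry has absolute value at least $\beta_k+1-W_k(k)$. Hence
\[
1+\sum_{l<k}\Bigl|W_k(l)-\sum_ja_{i,j}W_{k-j}(l)\Bigr|\le W_k(k).
\]
In terms of the polynomials $V_k(z)=\sum_lW_k(l)z^{k-l}$, this reads
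\begin{equation}
\label{Vk}
1+\Bigl\|V_k-V_k(0)-\sum_ja_{i,j}z^jV_{k-j}\Bigr\|\le V_k(0).
\end{equation}

We now average over time. Let $T=\max_{k\le L}\norm{\hat x_k}$ and $V=\frac1L\sum_{k=1}^LV_k$. Then $\norm V\le T$, and $\frac1L\sum_{k=1}^LV_{k-j}$ is within $jT/L$ of $V$. Averaging (\ref{Vk}) and using the triangle inequality, we get
\[
1-\kappa T/L+\norm{p_iV-V(0)}\le V(0)\qquad(1\le i\le m).
\]
If $\kappa T<L$, then $V/(1-\kappa T/L)$ is admissible, with norm at most $T/(1-\kappa T/L)$. This proves the second claim. For a run with a finite bound, letting $L\to\infty$ proves the first.
\end{proof}

\subsection{Divergence of all joins from $1/\sqrt2$ on}

In the right filter of Example \ref{ex}, the branches differ by $x_{k-1}-x_{k-2}$. Informally, the coefficient of a perturbation of size $\beta$ has to rise from $0$ to $\beta$ and fall back to $0$. Over its lifetime it therefore contributes at least $2\beta$ to these differences. The joins pay at least half of this in new perturbations, so each perturbation is replaced in full. Theorem \ref{lp} turns this into a proof.

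\begin{theo}
\label{all}
For $0<\theta<\sqrt2$, consider the plain filter with the two modes
\[
x_k=\theta x_{k-1}-\tfrac{\theta^2}2x_{k-2}+e_k,\qquad x_k=\tfrac{\theta^2}2x_{k-2}+e_k .
\]
It has rate $\rho=\theta/\sqrt2$, and $M\le\sqrt2/(1-\rho)$.
\begin{itemize}
\item If $\rho\ge1/\sqrt2$, no run has a finite bound. For $\rho=1/\sqrt2$, we have $M<5$, yet every run satisfies $\max_{k\le L}\norm{\hat x_k}\ge L/2$ for all $L$.
\item If $\rho<1/\sqrt2$, then $M^\sharp\ge\dfrac{2}{3(1-\sqrt2\rho)}$.
\end{itemize}
\end{theo}

\begin{proof}
Put $|X|^2=X_1^2+(X_1-\theta X_2)^2$. In both modes,
\[
|A_iX|^2=\bigl(\theta X_1-\tfrac{\theta^2}2X_2\bigr)^2+\bigl(\tfrac{\theta^2}2X_2\bigr)^2=\tfrac{\theta^2}2|X|^2 .
\]
So $\rho=\theta/\sqrt2$. The bound on $M$ follows from $|u|=\sqrt2$ and $|X_1|\le|X|$.

Let $V$ be admissible, and put $v_0=V(0)\ge1$ and $G=(1-\theta z)V$. We have $p_2-p_1=\theta z(1-\theta z)$, so adding the two inequalities (\ref{adm}) gives
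\[
2v_0-2\ge\norm{(p_2-p_1)V}=\theta\norm G .
\]
Since $G(0)=v_0$, for each $z_0\in[0,1]$ we have
\[
\norm G\ge v_0+|G(z_0)-v_0|\ge2v_0-|G(z_0)| .
\]

If $\theta\ge1$, take $z_0=1/\theta$. Then $2v_0-2\ge2\theta v_0$, which is impossible. So no polynomial is admissible, and Theorem \ref{lp} applies, with $\kappa=2$ when $\theta=1$.

If $\theta<1$, take $z_0=1$, where $|G(1)|\le(1-\theta)\norm V$. Then
\[
2\le2(1-\theta)v_0+\theta(1-\theta)\norm V\le3(1-\theta)\norm V,
\]
and Theorem \ref{lp} gives the bound on $M^\sharp$.
\end{proof}

\paragraph{Remark:}
The divergence cannot stay hidden inside a body unrolled $q$ times. By soundness, the set of states described after any iteration is mapped, by some $A_1^j$ with $j\le q$, into the set described at the next loop head. As $A_1$ is invertible, the loop-head iterates are unbounded too.

\medskip
Together with Proposition \ref{precision}, the theorem also determines the worst-case precision up to a constant. For $0<\rho<1/\sqrt2$, with the supremum taken over all plain filters of rate $\rho$,
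\[
\frac{2}{15(1-\sqrt2\rho)}\ \le\ \sup\frac{M^\sharp}M\ \le\ \frac7{1-\sqrt2\rho}.
\]

\section{Consequences for Taylor forms and ellipsoids}
\label{conseq}

\subsection{A non-linear scheme with one multiplication}

The test in the right filter of Example \ref{ex} can be replaced by a product:
\begin{verbatim}
  x1 = 0; x2 = 0;
  while (true) {
    e = input(-1,1); t = input(-1,1);
    x = (x1 + t*(x1 - x2))/2 + e;
    x2 = x1; x1 = x; }
\end{verbatim}
The values $t=\pm1$ give the two modes, and the other values give their convex combinations. So we still have $|x|<5$. Let $\tau_k$ be the symbol for the $k$th value of \texttt{t}.

\begin{prop}
Consider the following two kinds of analysis of this program.
\begin{enumerate}
\item Values are affine forms, and weakenings are allowed between iterations. The product $\tau_k\hat w$ is replaced by any $\hat c+\beta\eta_k$, with $\eta_k$ fresh, such that $|\tau_k\hat w-\hat c|\le\beta$ for all values of the symbols. Then $\max_{k\le L}\norm{\hat x_k}\ge L/2$ for all $L$.
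\item Values are polynomials of any degree in the symbols, measured by the $\ell_1$ norm of their monomial coefficients. Arithmetic is exact, except that any stored or intermediate value $P$ may be replaced by $P'+\beta\zeta$, with $\zeta$ fresh and $\beta\ge\norm{P-P'}$. Then $\norm{\hat x_k}\ge k$ for all $k$.
\end{enumerate}
\end{prop}

\begin{proof}
In the first case, $\hat x_k=\hat c_k+\beta_k\eta_k$, where $\beta_k=\beta/2$ and $\hat c_k$ is everywhere within $\beta_k$ of the exact right-hand side. Fix $\tau_k=1$ for $i=1$, and $\tau_k=-1$ for $i=2$. The form $\hat c_k-\hat y_{k,i}$ then has all its values in $[-\beta_k,\beta_k]$, so its norm is at most $\beta_k$. The map $\Phi$ vanishes on $\tau_k$ and on constants, so (\ref{phi}) holds. The proofs of Theorems \ref{lp} and \ref{all} now apply unchanged.

In the second case, define an algebra homomorphism $\Psi$ on the symbols in their order of appearance. It fixes the $\eps_l$ and $\tau_l$. It sends each $\zeta$ to $\Psi(P-P')/\beta$, or to $0$ if $\beta=0$, and it sends any other noise symbol to $0$. The norm is submultiplicative, so by induction $\Psi$ does not increase norms. It undoes each replacement, and hence maps $\hat x_k$ to the exact polynomial
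\[
P_k=\tfrac12P_{k-1}+U_k,\qquad U_k=\eps_k+\tfrac12\tau_k(P_{k-1}-P_{k-2}),\qquad P_0=P_{-1}=0 .
\]
Every monomial of $U_k$ contains $\eps_k$ or $\tau_k$, and no monomial of $P_{k-1}$ does. So $P_k$ and $P_k-P_{k-1}$ have the same norm $\norm{U_k}+\frac12\norm{P_{k-1}}$. It follows that $\norm{U_k}=1+\frac12\norm{P_{k-1}}$, and thus $\norm{P_k}=1+\norm{P_{k-1}}=k$.
\end{proof}

Raising the order of the forms is therefore useless on this program, unless the way of bounding polynomials is changed as well.

\subsection{Ellipsoids for companion matrices}

Let $\rho_{\rm ell}$ be the infimum of the $\lambda>0$ for which some $P\succ0$ satisfies $A_i^TPA_i\preceq\lambda^2P$ for all $i$. This is the best rate that an ellipsoid certifies, and it can be approximated by semidefinite programming.

\begin{theo}
\label{ell}
Every finite set of real companion matrices of the same size satisfies $\rho\le\rho_{\rm ell}\le\sqrt2\,\rho$. No constant smaller than $\sqrt2$ works for all such sets.
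\end{theo}

\begin{proof}
The first inequality is immediate. For the second, put $Q_0=I$. Given $Q_{k-1}$, choose $\mu$ to maximize the expression for $\var(\mu)$ in (\ref{Q}), and put
\[
Q_k=2\sum_i\mu_iA_iQ_{k-1}A_i^T=2\bar AQ_{k-1}\bar A^T+2\var(\mu)\,uu^T .
\]
The proof of (\ref{ball}) gives $(a_i-\bar a)^TQ_{k-1}(a_i-\bar a)\le\var(\mu)$ for all $i$. Now $A_i=\bar A+u(a_i-\bar a)^T$, and
\[
(G+H)Q(G+H)^T\preceq2GQG^T+2HQH^T
\]
for all square matrices $G,H$ and all $Q\succeq0$. Hence $A_iQ_{k-1}A_i^T\preceq Q_k$.

On the other hand, $2^{-k}Q_k$ is an average of matrices $\Pi\Pi^T$, where $\Pi$ is a product of $k$ of the $A_i$. So for $\lambda>\sqrt2\rho$ the series $Q=\sum_{k\ge0}\lambda^{-2k}Q_k$ converges. It satisfies $Q\succeq I$ and $A_iQA_i^T\preceq\lambda^2Q$. Then $P=Q^{-1}$ shows that $\rho_{\rm ell}\le\lambda$.

For sharpness, take the $2n$ modes $x_k=\pm x_{k-j}$, $1\le j\le n$, for which $\rho=1$. Let $u_1,\dots,u_n$ be the standard basis and $u_{n+1}=0$. The two modes with delay $j$ send $u_j$ to $u_{j+1}\pm u_1$. Averaging their inequalities gives
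\[
P_{j+1,j+1}+P_{1,1}\le\lambda^2P_{j,j}\qquad(1\le j\le n),
\]
where $P_{n+1,n+1}=0$. Hence $\sum_{j=1}^n\lambda^{-2j}\le1$, which fails for any fixed $\lambda<\sqrt2$ once $n$ is large.
\end{proof}

\section{Conclusion, Related and Future Work}
\label{conclusion}

Once a filter switches between modes, the convergence theorem of \cite{GP08} survives below the rate $1/3$ with the original join, and below $1/\sqrt2$ with the best one. Neither constant can be raised.

The closest earlier work is on joins for affine forms \cite{GP08,GGP09,GP09,GLP12}. Feret \cite{Fer04} and Monniaux \cite{Mon05} give analyses specialized to filters. Divergence of interval arithmetic on stable recurrences is the classical wrapping effect; see \cite{Rev22,XA26} for recent accounts. Theorem \ref{nabla} shows that $\nabla$ can bring it back. Theorem \ref{all} is different in kind, since it holds whichever dependencies the analyzer decides to keep.

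Several ideas come from elsewhere. Comparing ellipsoids with second moments under random switching underlies the $\sqrt m$ bound of Blondel and Nesterov \cite{BN05}. We remove the dependence on $m$ by taking the law of the mode from a smallest enclosing ball. Treating a perturbation as a fresh bounded input is the viewpoint of $\ell_1$ robust control \cite{DO88}, and condition (\ref{adm}) makes all the $p_iV$ superstable in the sense of \cite{PS02}.

The two examples were suggested by Bohr's inequality. If $f=\sum f_jz^j$ is bounded by $1$ on the unit disc, then $\sum|f_j|r^j\le1$ for $r\le1/3$ \cite{Boh14}, and for $r\le1/\sqrt2$ when $f(0)=0$ \cite{Bom62}. In Theorem \ref{all}, the ratio $(p_2-p_1)/(p_2+p_1)$ is, after rescaling $z$, Bombieri's extremal function $z(a-z)/(1-az)$ with $a=1/\sqrt2$. In Theorem \ref{nabla}, $p_2/p_1$ is a rescaling of $(1+z)/(1-z)$, which is extremal for the coefficient estimate behind Bohr's $1/3$. Our proofs use neither inequality.

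Our lower bounds concern the componentwise ordering, with the branches merged at each iteration. They do not cover analyses that keep paths apart or subdivide inputs. Nor do they cover the global ordering of \cite{GP09}, in which a join may rewrite several variables with shared new symbols. We do not know the threshold for filters in that larger domain. We have also left open the behavior of $\nabla$ at exactly $\rho=1/3$, and we have not studied rounding errors or implemented the Euclidean join.

\end{document}
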